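# Online TSP with Predictions: The Exact Price of Small Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the closed online traveling salesman problem (OLTSP) when each request has a labelled prediction of its arrival time and position. Hu, Wei, Li, Chung and Liao gave an algorithm that finishes by time $Z^{OPT}+2\varepsilon_{time}+4\varepsilon_{pos}$, where $\varepsilon_{time}$ is the largest time error and $\varepsilon_{pos}$ is the total position error. We prove that, in general metric spaces, this guarantee is exactly optimal for deterministic algorithms at every error level with $6\varepsilon_{time}+8\varepsilon_{pos}\le Z^{OPT}$. The lower bound assumes neither consistency nor robustness. As the relative errors tend to zero, randomization can improve at most a lower-order term.

The coefficient of the position error depends on the geometry. Deterministic algorithms already need the coefficient 4 in the Euclidean plane, whereas on trees we give an algorithm with coefficient 2. With exact arrival times and position error at most $\eta Z^{OPT}$, the optimal deterministic ratio on trees is $\min\{2,1+2\eta\}$ for every $\eta\ge 0$.

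## 1 Introduction

A forecast is rarely perfect and rarely worthless. Learning-augmented algorithms [8] are judged at these two extremes by *consistency*, the competitive ratio under a perfect prediction, and *robustness*, the ratio under an arbitrary one. Their behavior in between is described by *smoothness*. Let $Z^{ALG}$ and $Z^{OPT}$ be the online and optimal offline costs. Following [6], a 1-consistent algorithm is $f$-smooth if $Z^{ALG}\le Z^{OPT}+f(\varepsilon)$ on every input with error $\varepsilon$, where $f$ is continuous and $f(0)=0$. We ask how small $f$ can be in online routing.

**The OLTSP.** A server must visit requests that arrive over time and then return to its origin as early as possible. Without predictions, the optimal deterministic competitive ratio is 2 [1].

**The OLTSP with Predictions.** Hu et al. [6] introduced *sequence prediction with identity*, in which every request has its own predicted time and position. Their algorithm LAR-ID is 1-consistent, 3-robust and $(2\varepsilon_{time}+4\varepsilon_{pos})$-smooth. They show that 1-consistency forces robustness at least 2, and give no lower bound on smoothness. Their analysis pays for each error twice: once for planning the wrong route, and once for repairing it. One might expect waiting or replanning to save one of these payments.

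Other work uses different models or error measures. Bernardini et al. [4] predict a request set of arbitrary size and bound the cost by a cover error; their lower bound concerns consistency versus robustness. If positions are known and arrival times are not, the optimal deterministic ratio is $3/2$ [3, 5]. For predicted positions, Gouleakis et al. [5] give smooth algorithms on the line. Bampis et al. [2] obtain $3/2+5\eta$ in general metrics, where $\eta$ is a normalized total position error. For the open variant they prove a lower bound of $3/2+\eta/2$ when $\eta\le1/3$. To our knowledge, the optimal dependence on the error has not been determined in any of these models.

**Our Contributions.** Suppose that $\varepsilon_{time}\le\eta_tZ^{OPT}$ and $\varepsilon_{pos}\le\eta_pZ^{OPT}$. Our main results show that both payments are necessary.

1. In general metric spaces, if $6\eta_t+8\eta_p\le1$, the optimal deterministic ratio is exactly $1+2\eta_t+4\eta_p$. Thus LAR-ID, which does not know the errors, matches the best algorithm tuned to any error level in this region.
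2. In general metric spaces, every randomized algorithm has ratio at least $1+e-8e^{3/2}$, where $e=2\eta_t+4\eta_p$. Consequently, every 1-consistent $f$-smooth algorithm has $f\ge2\varepsilon_{time}+4\varepsilon_{pos}$ everywhere.
3. In the Euclidean plane, if $\eta_t=0$ and $\eta_p\le1/22$, the optimal deterministic ratio is $1+4\eta_p$. A single misplaced request suffices for the lower bound.

On trees, one of the two payments for position errors can be saved.

4. We give a 3-robust, 1-consistent and $(2\varepsilon_{time}+2\varepsilon_{pos})$-smooth algorithm. It is optimal among deterministic algorithms on trees when $6\eta_t+2\eta_p\le1$. When $\eta_t=0$, it is optimal among 1-consistent algorithms on trees for every $\eta_p$.

The lower bounds extend to the uncapacitated dial-a-ride problem.

## 2 Preliminaries

### 2.1 The OLTSP

The space is a geodesic metric space with distance $d$ and origin $o$. In a weighted graph, the server may occupy any point of an edge. A request $x_i=(t_i,p_i)$ is revealed at time $t_i$ and is served by the first visit to $p_i$ at or after that time. The server starts at $o$ and has speed at most 1. The cost is the time at which it has served all requests and is back at $o$. We place no limit on computation.

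Routes are continuous, so a deterministic server's position at time $t$ depends only on the prediction and on arrivals before $t$. An adversary may therefore inspect the route up to time $t$ before placing the requests that arrive at $t$.

### 2.2 Prediction Model and Error Measure

At time 0 the algorithm receives one prediction $\hat x_i=(\hat t_i,\hat p_i)$ for each of the $n$ requests. An arriving request shows its label $i$. The errors are

$$\varepsilon_{time}=\max_i|\hat t_i-t_i|,\qquad \varepsilon_{pos}=\sum_i d(\hat p_i,p_i).$$

**Theorem 1** ([6], Theorem 14). *LAR-ID satisfies $Z^{ALG}\le\min\{3Z^{OPT},\ Z^{OPT}+2\varepsilon_{time}+4\varepsilon_{pos}\}$.*

**Definition 2.** Let $c^*(\eta_t,\eta_p)$ be the infimum, over deterministic algorithms, of the competitive ratio on instances with $\varepsilon_{time}\le\eta_tZ^{OPT}$ and $\varepsilon_{pos}\le\eta_pZ^{OPT}$. The algorithm may depend on $\eta_t$, $\eta_p$ and the space. Define $c^*_{tree}$ and $c^*_{plane}$ by restricting the space to trees and to the Euclidean plane. Define $c^*_{rand}$ by allowing randomized algorithms and taking the expected cost on a fixed instance.

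Theorem 1 cannot give the exact value of $c^*$ for all errors, since $c^*\le2$ by [1] and $c^*(\eta_t,0)\le3/2$ by [3, Theorem 3].

Hu et al. number the requests in order of arrival. We treat this as notation, so labels do not reveal that order. If the algorithm is also told the order, our theorems remain valid with $14\eta_t$ in place of $6\eta_t$, and with $7w$ in place of $3w$ in Theorem 8. The proofs cover both readings.

## 3 Lower Bounds in General Metric Spaces

Our instance has two parts that meet only at $o$. The first uses time errors to put the server behind schedule. The second uses position errors to add to that loss. The difficulty is that a server which runs late knows more of the input, so the two losses need not add up.

### 3.1 Errors in Arrival Time

A *delay gadget of length $T_0$* is a star $H$ centered at $o$, together with requests in $H$ whose positions are predicted correctly. In every outcome, these requests arrive by time $T_0$, and an offline server can serve them and return to $o$ by time $T_0$. Let $W$ be the distance that the online server travels inside $H$ after time $T_0$. The next two lemmas hold whatever requests appear outside $H$ from time $T_0$ on.

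**Lemma 3.** *For $w>0$ and an integer $K\ge1$, there is a delay gadget of length $2w$ and time error $w/2$ in which the adversary forces $W\ge w-w/K$ against any deterministic algorithm.*

This gadget follows the $3/2$ lower bound of Gouleakis et al. [5, Theorem 2]. We give a proof because we need to control the time error. The second gadget is longer, but it also works against randomization.

**Lemma 4.** *For $w>0$ and an integer $k\ge2$, there is a delay gadget of length $k(k+1)w$ and time error $w/2$ with $k$ outcomes, all having the same order of arrival. Against a deterministic algorithm, some outcome forces $W\ge w$. Against a randomized algorithm, a uniformly random outcome gives $\Pr[W\ge w]\ge1-1/k$.*

For $w=0$ we use the empty gadget, with $T_0=W=0$.

### 3.2 Errors in Position

Fix a delay gadget of length $T_0<1$ and integers $N\ge4$, $D\ge0$ and $0\le B\le N/2$. Put

$$L=1-T_0,\quad \lambda=L/N,\quad S=N-B-1,\quad \tau_s=T_0+(s-1)\lambda,\quad T_1=T_0+S\lambda .$$

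**The Graph $G$.** There are $N$ *sites*, each joined to $o$ by an edge of length $\lambda/2$. For each $i\in\{1,\dots,B\}$ there is a *hub* $h_i$. For each such $i$ and each pair $\{u,v\}$ of distinct sites, there is a vertex $m_i(u,v)$. It is joined to $u$ and $v$ by edges of length $\lambda/2$, and to $h_i$ by an edge of length $\lambda/4$. The whole space consists of $G$ and $H$, glued at $o$.

**The Requests.** All arrival times in $G$ are predicted correctly. A site is *busy* while it holds a request that has arrived and is unserved.

1. One request arrives at each site at time $T_0$, and one arrives at $o$ at time 1. Their positions are predicted correctly.
2. For $s=1,\dots,S$, a *repeat request* arrives at time $\tau_s$, predicted at $o$. Call a site *free* if it is not busy and is at distance at least $\lambda/2$ from the server. If a free site exists and fewer than $D$ repeat requests have been placed on sites, this request is placed on a free site. Otherwise it is placed at $o$.
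3. At time $T_1$, list the sites with the non-busy ones first, and let $v_0,\dots,v_B$ be the first $B+1$ of them. For $i=1,\dots,B$, a *chain request* arrives at time $T_1$ at $m_i(v_{i-1},v_i)$. It is predicted at $h_i$.

Repeating a request at a served leaf of a star is a known way to prove the prediction-free bound of 2. To our knowledge it is due to Lipmann [7]; see also [3, Proposition 6] for that bound on stars. Here it turns an error of $\lambda/2$ into a loss of $\lambda$.

The chain requests are the new ingredient, and they cause the same loss with error only $\lambda/4$. The offline server collects a chain request at no cost while moving between two sites. An online server that has already served both sites must pay for it separately. Each request has its own hub, so the hubs create no shortcuts between chain requests.

Let $D'\le D$ be the number of repeat requests placed on sites. Chain request $i$ is *isolated* if neither $v_{i-1}$ nor $v_i$ is busy at time $T_1$. A request is *counted* if it lies at a site or is an isolated chain request. Lemmas 5 and 6 hold for any choice of distinct sites $v_0,\dots,v_B$.

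**Lemma 5.** *The instance has $Z^{OPT}=1$, $\varepsilon_{time}=w/2$ and $\varepsilon_{pos}=\lambda D'/2+\lambda B/4$.*

**Lemma 6.** *For any $\ell$ counted requests, the server travels at least $(\ell-2)\lambda$ inside $G$ between the first and the last of their services.*

**Lemma 7.** *Every deterministic algorithm has*

$$Z^{ALG}\ge1+\min\{W+\lambda(D+B),\ \lambda(N-B)\}-5\lambda .$$

### 3.3 The Optimal Ratio

Combining the two parts gives the following bound.

**Theorem 8.** *Let $w,y,b\ge0$ satisfy $3w+y+2b\le1$. Then*

$$c^*\!\left(\tfrac w2,\ \tfrac y2+\tfrac b4\right)\ge1+w+y+b .$$

*If $b=0$, the same bound holds for $c^*_{tree}$.*

**Theorem 9.** *If $6\eta_t+8\eta_p\le1$, then*

$$c^*(\eta_t,\eta_p)=1+2\eta_t+4\eta_p .$$

*Moreover, $c^*(0,\eta)\ge(4+4\eta)/3$ for $1/8\le\eta\le1/2$.*

When the errors are small, the adversary hardly needs to watch the server. If the server has cleared most sites by time $T_1$, most requests of a random chain are isolated. If it has not, it is already late.

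**Theorem 10.** *For all $\eta_t,\eta_p\ge0$, we have $c^*_{rand}(\eta_t,\eta_p)\ge1+e-8e^{3/2}$, where $e=2\eta_t+4\eta_p$.*

**Corollary 11.** *Suppose a possibly randomized algorithm satisfies $\mathbb E[Z^{ALG}]\le Z^{OPT}+f(\varepsilon_{time},\varepsilon_{pos})$ on all instances in general metric spaces, with $f$ continuous. Then $f(s,t)\ge2s+4t$ for all $s,t\ge0$.*

The construction also shows why position errors must be summed in general, although their maximum suffices for smoothness on the line [5].

**Corollary 12.** *Fix $r\in(1,\infty]$ and $\eta>0$. No deterministic algorithm has ratio below 2 on stars, even if all arrival times are exact and the vector of position errors has $\ell_r$-norm at most $\eta Z^{OPT}$.*

## 4 The Plane and Trees

### 4.1 The Euclidean Plane

The coefficient 4 does not depend on an elaborate metric. Place closely spaced requests on two parallel segments, and predict one late request halfway between them. The server can travel out along either segment and return along the other, but it learns too late which direction was right.

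**Theorem 13.** *For $0\le\eta\le1/22$, we have $c^*_{plane}(0,\eta)=1+4\eta$. The lower bound uses only one incorrectly predicted request.*

### 4.2 The Algorithm for Trees

LAR-ID reaches $p_i$ by a detour from $\hat p_i$. In a tree rooted at $o$, a better starting point is the point $z_i$ where the paths from $p_i$ and $\hat p_i$ to $o$ merge. Every route home from either position passes through $z_i$, and

$$d(\hat p_i,z_i)+d(z_i,p_i)=d(\hat p_i,p_i).\tag{1}$$

Planning the wrong route is then charged only to the first term, and repairing it only to the second. The algorithm and its analysis otherwise follow LAR-ID.

---

**Algorithm 1** LAR-Tree

**Input:** A tree with origin $o$, and predictions $\hat x_1,\dots,\hat x_n$.

1. Compute an optimal route $\hat T$ for the predictions. Let $\theta_i\ge\hat t_i$ be the time at which it serves $\hat x_i$.
2. Follow $\hat T$ on a private clock that is paused during Steps 3 and 4. At equal clock readings, perform Step 3 first.
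3. **When** the clock reads $\theta_i$, wait until $x_i$ has arrived.
4. **When** $\hat T$ is at $z_i$ for the first time at or after reading $\theta_i$, make a round trip to $p_i$.
5. **As soon as** all $n$ requests have arrived, abandon this plan and take a shortest route through the unserved requests to $o$.

---

**Theorem 14.** *On every tree, LAR-Tree satisfies*

$$Z^{ALG}\le\min\{3Z^{OPT},\ Z^{OPT}+2\varepsilon_{time}+2\varepsilon_{pos}\}.$$

**Theorem 15.** *If $6\eta_t+2\eta_p\le1$, then $c^*_{tree}(\eta_t,\eta_p)=1+2\eta_t+2\eta_p$. For every $\eta\ge0$, we have $c^*_{tree}(0,\eta)=\min\{2,1+2\eta\}$.*

For large errors the guarantee of LAR-Tree exceeds 2. With exact arrival times, this excess is precisely the cost of being 1-consistent.

**Theorem 16.** *For every $\eta\ge0$, every 1-consistent algorithm, randomized or not, has ratio at least $\min\{3,1+2\eta\}$ on instances on the line with $\varepsilon_{time}=0$ and $\varepsilon_{pos}\le\eta Z^{OPT}$.*

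In particular, the robustness 3 in Theorem 1 is also optimal for 1-consistent algorithms.

## 5 Extension to the Dial-a-Ride Problem

In the uncapacitated dial-a-ride problem, a request $(t_i,a_i,b_i)$ must be picked up at $a_i$ no earlier than $t_i$ and then delivered to $b_i$. The position error sums the errors of both endpoints. Hu et al. [6, Appendix D] prove the bound of Theorem 1 for this problem as well.

Replace each request $(t,p)$ in our instances by $(t,p,o)$, and each prediction $(\hat t,\hat p)$ by $(\hat t,\hat p,o)$. The errors are unchanged. So are the costs, because the final return to $o$ completes all deliveries. Hence all our lower bounds carry over. In particular, the optimal deterministic ratio in general metric spaces is again $1+2\eta_t+4\eta_p$ whenever $6\eta_t+8\eta_p\le1$.

## 6 Conclusion

Hu et al. asked whether waiting strategies could improve their algorithms. For sequence prediction with identity in general metric spaces, no deterministic strategy improves the error dependence in the region $6\eta_t+8\eta_p\le1$. On trees, the coefficient of the position error can be halved and no further.

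Larger errors leave some questions open. With exact times and $1/8<\eta<1/2$, we know only that

$$(4+4\eta)/3\le c^*(0,\eta)\le\min\{2,1+4\eta\}.$$

We also do not know whether randomized algorithms can gain a lower-order term, as Theorem 10 permits.

## A Missing Proofs in Section 3

### A.1 Missing Proofs in Section 3.1

**Proof of Lemma 3.** Put $r=w/2$ and $H=[-r,r]$. Place one request at each point $q=\pm jr/K$, for $1\le j\le K$. It is predicted at time $3r-|q|$, and it arrives either *early*, at $2r-|q|$, or *late*, at $4r-|q|$. The time error is $r$.

Let $z(t)$ be the server's position in $H$, with $z(t)=0$ when it is outside $H$. Let $\tau$ be the first time with $\tau+|z(\tau)|=2r$. No request of $H$ can be served before $\tau$. By symmetry, assume that $X:=z(\tau)\ge0$. The requests in $(0,X]$ arrive late and all others arrive early. This choice can be made at time $\tau$, since the early times of the requests in $(0,X]$ are at least $\tau$.

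The unit-speed route $0\to-r\to r\to0$ serves every request while moving toward the origin. It finishes at $T_0=4r$.

Now follow $z$ until $T_0$, and traverse the rest of $z$ at unit speed. All requests of $H$ have arrived by $T_0$, so this route serves them all and ends at 0 at time $T_0+W$. Let $q^*$ be the largest multiple of $r/K$ not exceeding $X$. There are three cases.

1. The request at $-r$ is served before the one at $r$. Then $T_0+W\ge\tau+(X+r)+2r+r=6r$.
2. We have $q^*>0$, and the request at $q^*$ is served before the one at $-r$. Then $T_0+W\ge(4r-q^*)+(q^*+r)+r=6r$.
3. Otherwise, from time $\tau$ on, the route visits $r,-r,q^*,0$ in this order. Then
$$T_0+W\ge\tau+(r-X)+2r+(r+q^*)+q^*=6r-2(X-q^*).$$

In every case $W\ge2r-2r/K=w-w/K$. ∎

**Proof of Lemma 4.** The star $H$ has rays of lengths $w,2w,\dots,kw$, with one request at each tip. The request on ray $j$ is predicted at time $(j+\frac12)w$. In outcome $J$, request $J$ arrives at time $Jw$, and every other request $j$ arrives at time $(j+1)w$. Arrival times are therefore always non-decreasing in $j$, and the time error is $w/2$.

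The offline server visits ray $J$ first. It reaches any other tip $j$ no earlier than $2Jw+jw$, so it never waits. It finishes at $T_0=k(k+1)w$.

The online server's position at time $w$ does not depend on $J$. Unless that position is $o$, it lies on at most one ray. Suppose it is not a point of ray $J$ other than $o$. This can be forced against a deterministic algorithm, and it has probability at least $1-1/k$ for uniform $J$.

Then tip $J$ cannot be served before time $(J+1)w$. Hence, whichever tip $j$ is served first, it is served at some time $t\ge(j+1)w$. The server must afterwards travel at least $T_0-jw$ inside $H$. At most $\max\{0,T_0-t\}$ of this is travelled before $T_0$, so

$$W\ge\min\{T_0,t\}-jw\ge w.\qquad∎$$

### A.2 Missing Proofs in Section 3.2

**Proof of Lemma 5.** The errors follow from the construction, and the request at time 1 gives $Z^{OPT}\ge1$. We describe a route that finishes at time 1.

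Serve the gadget by time $T_0$. Exactly $S$ sites lie outside $\{v_0,\dots,v_B\}$. Visit them by round trips from $o$ starting at $\tau_1,\dots,\tau_S$. If the last repeat request at such a site arrives at $\tau_s$, assign that site to trip $s$. These trips are distinct, because only one repeat request arrives at each $\tau_s$. Assign the other sites outside the chain to the unused trips. Every site is then visited after its last request has arrived.

At time $T_1$, follow

$$o,\ v_0,\ m_1(v_0,v_1),\ v_1,\ \dots,\ m_B(v_{B-1},v_B),\ v_B,\ o.$$

This takes time $(B+1)\lambda$ and ends at $T_0+N\lambda=1$. All requests at $o$ are served by then. ∎

**Proof of Lemma 6.** We first record three distance bounds.

- (a) Distinct sites are at distance at least $\lambda$. They are not adjacent, and every edge at a site has length $\lambda/2$.
- (b) The vertex $m_i(u,v)$ is at distance at least $\lambda$ from any site $q\notin\{u,v\}$. The last edge of a path to $q$ has length $\lambda/2$ and starts at $o$ or at another $m$-vertex. Each of these is at distance at least $\lambda/2$ from $m_i(u,v)$.
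- (c) Distinct chain requests are at distance at least $\lambda$. They have different indices $i$, so any path between them passes through a site. Every $m$-vertex is at distance at least $\lambda/2$ from every site.

Call a counted request *old* if it lies at a site and is served by time $T_1$, and *new* otherwise. All old services occur at or before $T_1$, and all new services at or after $T_1$.

A site never holds two unserved requests. So the new requests lie at distinct busy sites or are isolated chain requests. By (a)–(c), they are pairwise at distance at least $\lambda$.

Old requests at distinct sites are at distance at least $\lambda$ by (a). Consider two at the same site. When the later one arrived, the earlier one had been served and the server was at least $\lambda/2$ away. Since $G$ can be left only through $o$, which is also $\lambda/2$ away, the server travels at least $\lambda$ inside $G$ between the two services.

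Now sort the $\ell$ requests by service time. At most one consecutive pair consists of an old and a new request. Every other consecutive pair contributes at least $\lambda$. ∎

**Proof of Lemma 7.** Let $I$ be the number of isolated chain requests and $P$ the number of busy sites at time $T_1$. There are $N+D'+I$ counted requests, all served at or after $T_0$. Of these, $P+I$ are new. Travel inside $G$ and travel inside $H$ are disjoint, so Lemma 6 gives

$$Z^{ALG}\ge T_0+W+\lambda(N+D'+I-2)=1+W+\lambda(D'+I-2),\tag{2}$$

$$Z^{ALG}\ge T_1+\lambda(P+I-2)=1+\lambda(P+I-B-3).\tag{3}$$

Both inequalities hold for any choice of the chain. For the adversary's choice, we consider three cases.

1. $I<B$. Some $v_j$ is busy, so all $N-P$ non-busy sites form a prefix of the chain. Hence $I\ge N-P-1$, and (3) gives $Z^{ALG}\ge1+\lambda(N-B-4)$.

2. $I=B$ and $D'=D$. Then (2) gives $Z^{ALG}\ge1+W+\lambda(D+B-2)$.

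3. $I=B$ and $D'<D$. Let $s$ be the last index whose repeat request was placed at $o$. It exists because no site is free at $\tau_1=T_0$. Since $D'<D$, no site was free at $\tau_s$. At most one site is at distance less than $\lambda/2$ from the server, so at least $N-1$ sites were busy then. After $\tau_s$, another $S-s$ repeat requests are placed on sites, and $B$ isolated requests arrive. By Lemma 6,
$$Z^{ALG}\ge\tau_s+\lambda\big((N-1)+(S-s)+B-2\big)=1+\lambda(N-5).$$

Each case implies the claim. ∎

### A.3 Missing Proofs in Section 3.3

**Proof of Theorem 8.** Use Lemma 3 with $K=N$, so that $L=1-2w>0$. The hypothesis says exactly that

$$L-b\ge w+y+b.\tag{4}$$

Set $D=\lfloor y/\lambda\rfloor$ and $B=\lfloor b/\lambda\rfloor$. By (4), $B\le N/2$. Lemma 5 gives $Z^{OPT}=1$, $\varepsilon_{time}=w/2$ and $\varepsilon_{pos}\le y/2+b/4$. Lemma 7 and (4) give

$$Z^{ALG}\ge1+w+y+b-w/N-7\lambda .$$

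Let $N\to\infty$. If $b=0$, there are no hubs or $m$-vertices, and the space is a star.

If the order of arrival is known, use Lemma 4 with $k=2$ instead. All other arrival times are fixed, so the order reveals nothing. Now $L=1-6w$, and (4) holds when $7w+y+2b\le1$. None of the other constructions uses Lemma 3. ∎

**Proof of Theorem 9.** The upper bound is Theorem 1. For the lower bound, apply Theorem 8 with $(w,y,b)=(2\eta_t,0,4\eta_p)$.

For the second claim, take $w=0$, $y=(8\eta-1)/3$ and $b=(2-4\eta)/3$. Then $y+2b=1$, $y/2+b/4=\eta$ and $1+y+b=(4+4\eta)/3$. ∎

**Proof of Theorem 10.** The claim is trivial unless $0<e<1/64$. Put $w=2\eta_t$, $b=4\eta_p$ and $k=\lfloor1/(2\sqrt e)\rfloor$. Then $k\ge4$ and $1/k\le4\sqrt e$.

Use Lemma 4 with a uniformly random outcome. Since $T_0\le2k^2e\le1/2$, we have $L\ge1/2$. Set $D=0$, $B=\lfloor b/\lambda\rfloor$ and $\beta=\lambda B$. Choose $(v_0,\dots,v_B)$ uniformly among sequences of distinct sites, independently of the gadget's outcome. This distribution does not depend on the algorithm. By Lemma 5, every instance in it has $Z^{OPT}=1$, $\varepsilon_{time}=\eta_t$ and $\varepsilon_{pos}=\beta/4\le\eta_p$.

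Let $M=\max\{W,\lambda P-\beta\}$. Inequalities (2) and (3) give

$$Z^{ALG}-1\ge M+\lambda I-3\lambda .$$

We may assume that $\mathbb E[M]$ is finite. The set of busy sites at time $T_1$ is independent of the chain. Given this set, each chain request fails to be isolated with probability at most $2P/N$. Since $\lambda P\le\beta+M$,

$$\mathbb E[\lambda I]\ge\beta\left(1-\frac{2\,\mathbb E[\lambda P]}{L}\right)\ge\beta-\frac{2\beta}{L}\big(\beta+\mathbb E[M]\big).$$

Also $2\beta/L\le4e<1$ and $\mathbb E[M]\ge\mathbb E[W]\ge(1-1/k)w$. Therefore

$$\mathbb E[Z^{ALG}]-1\ge\big(\beta+(1-1/k)w\big)(1-4e)-3\lambda .$$

As $N\to\infty$, we have $\beta\to b$ and $\lambda\to0$. The right side tends to a limit of at least

$$e(1-4\sqrt e)(1-4e)\ge e-8e^{3/2}.$$

For each $N$, some fixed instance in the distribution has expected cost at least the average. ∎

**Proof of Corollary 11.** Assume $(s,t)\ne(0,0)$, as that case is trivial. Take $Z$ so large that $e=(2s+4t)/Z<1/64$. Use the preceding distribution with $\eta_t=s/Z$ and $\eta_p=t/Z$, and multiply all times and distances by $Z$. All its instances have optimum $Z$, time error $s$, and a common position error that tends to $t$ as $N\to\infty$. By continuity,

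$$f(s,t)\ge(2s+4t)(1-8\sqrt e).$$

Let $Z\to\infty$. ∎

**Proof of Corollary 12.** Take the empty gadget, $B=0$ and $D=N$, so that $\lambda=1/N$. Lemmas 5 and 7 give a ratio of at least $2-5/N$. At most $N$ positions are wrong, each by $1/(2N)$. The $\ell_r$-norm of the errors is therefore at most $N^{1/r-1}/2$, which tends to 0. ∎

## B Missing Proofs in Section 4

### B.1 Missing Proofs in Section 4.1

**Proof of Theorem 13.** The upper bound is Theorem 1. For the lower bound, let $\eta>0$ and $a=(1-4\eta)/2$, so that $a\ge9\eta$. Choose an integer $K$ with $\gamma:=a/K<2\eta$.

At time 0, requests arrive at $(j\gamma,\eta)$ and $(j\gamma,-\eta)$ for $j=0,\dots,K$. We call the two horizontal segments that contain them *rails*. Another request arrives at $o=(0,0)$ at time 1. All of these are predicted correctly.

One *late request* arrives at time $T=1-5\eta$, as predicted, and its predicted position is $(4\eta,0)$. Let $R$ be the rail of the request served most recently by time $T$, or either rail if none has been served. The late request appears on the other rail $R'$, at abscissa $4\eta$. Thus $\varepsilon_{pos}=\eta$.

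The offline server goes to the left end of $R$, traverses $R$, crosses to $R'$, and returns along $R'$ to its left end and then to $o$. It reaches the late request at time $2a-\eta=T$ and finishes at time $2a+4\eta=1$. Hence $Z^{OPT}=1$.

List the $2K+3$ requests on the rails in the order in which the algorithm serves them. Let $k$ be the number of consecutive pairs that lie on different rails.

1. $k\ge3$. These $k$ pairs cost at least $2\eta$ each. At least $2K-k$ other pairs do not involve the late request, and they cost at least $\gamma$ each. Leaving $o$ and returning to it cost at least $\eta$ each. Therefore
$$Z^{ALG}\ge2a+2\eta+k(2\eta-\gamma)\ge1+4\eta-3\gamma .$$

2. The right end of $R'$ is unserved at time $T$. Then $Z^{ALG}\ge T+a\ge1+4\eta$.

3. Neither of the above holds. By the choice of $R$, the list contains the right end of $R'$, later a request on $R$, and later still the late request on $R'$. Since $k\le2$, every request on $R$ is served between the first and the third of these. This includes the left end of $R$. The server's abscissa thus takes the values $0,a,0,4\eta,0$ in this order, and $Z^{ALG}\ge2a+8\eta=1+4\eta$.

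Letting $K\to\infty$ completes the proof. ∎

### B.2 Missing Proofs in Section 4.2

**Proof of Theorem 14.** First consider the algorithm without Step 5. After reading $\theta_i$, the route $\hat T$ leads from $\hat p_i$ to $o$, so it passes through $z_i$. By Step 3, request $x_i$ has arrived by then. Hence Step 4 is well defined and serves $x_i$.

Consider the last wait of positive length in Step 3, if there is one, and let $x_i$ be the awaited request. When this wait ends, the clock has been paused for a total of $t_i-\theta_i\le t_i-\hat t_i\le\varepsilon_{time}$. So all waits together take at most $\varepsilon_{time}$. Writing $|\hat T|$ for the completion time of $\hat T$, we obtain

$$Z^{ALG}\le|\hat T|+\varepsilon_{time}+2\sum_i d(z_i,p_i).$$

Next, delay an optimal route for the actual input by $\varepsilon_{time}$. It visits $p_i$ at a time no earlier than $\hat t_i$, and then passes through $z_i$ on its way home. Insert a round trip to $\hat p_i$ at that point. Insertions only postpone other visits, so the resulting route serves all predicted requests. Thus

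$$|\hat T|\le Z^{OPT}+\varepsilon_{time}+2\sum_i d(z_i,\hat p_i).$$

Combining the two bounds with (1) gives $Z^{ALG}\le Z^{OPT}+2\varepsilon_{time}+2\varepsilon_{pos}$.

Step 5 replaces the remaining route by a shortest one, so it preserves this bound. It is executed at a time $t\le Z^{OPT}$, when the server is within distance $t$ of $o$. Returning to $o$ and following an optimal route is one available completion. Hence $Z^{ALG}\le2t+Z^{OPT}\le3Z^{OPT}$. ∎

**Proof of Theorem 15.** The upper bounds follow from Theorem 14 and the 2-competitive algorithm of [1]. For the lower bounds, apply Theorem 8 with $(w,y,b)=(2\eta_t,2\eta_p,0)$ and with $(w,y,b)=(0,\min\{1,2\eta\},0)$. ∎

**Proof of Theorem 16.** It suffices to treat $0<\eta\le1$. Fix $0<\gamma<\eta$, and predict the two requests $(\eta,\eta)$ and $(\frac12+\gamma,-\frac12)$.

Suppose the prediction is correct. Serving the positive request first costs at least $1+2\eta$. This cost is attainable, but only by being at position $\eta$ at time $\eta$. The other order costs at least $1+2\eta+\gamma$. A 1-consistent algorithm therefore moves right at full speed until time $\eta$, with probability 1.

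Now let the request predicted as $(\eta,\eta)$ be $(\eta,0)$ instead. The two inputs agree before time $\eta$. So at that time the server is at position $\eta$ and has not served the negative request, which gives $Z^{ALG}\ge1+2\eta$. On this input $Z^{OPT}=1+\gamma$, $\varepsilon_{time}=0$ and $\varepsilon_{pos}=\eta\le\eta Z^{OPT}$. Let $\gamma\to0$. ∎
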